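# Sharp Identifiability of Interventional Coarsenings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coarsening of a causal DAG merges variables into clusters and keeps the edges between clusters. Madaleno, Misra and Markham (2026) state that the *interventional coarsening*, which merges variables with the same intervened ancestors, is identifiable from experiments with unknown targets. They assume cluster-level faithfulness and a marginal change in every descendant of a target. For models with positive densities, we sharpen this theorem by (i) removing faithfulness for single-target experiments and weakening the marginal condition to exactly what is needed for the data to certify the intervened ancestors, (ii) giving an exact graphical criterion for nondegenerate multi-target experiments, where the original statement can fail, and (iii) showing that under this criterion a refinement of the interventional coarsening is identifiable, is the finest identifiable coarsening, and can be learned with polynomially many queries.

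## 1 Introduction

A perturbation study usually reaches only some of the measured variables, and the experimenter may not know which ones. A drug, for instance, may act on several genes at once, while a compensating pathway keeps a downstream gene at its usual level. The full causal graph is then out of reach. One can still ask for a correct causal graph over groups of variables, and for how small those groups can be.

Madaleno, Misra and Markham (2026), henceforth MMM, formalize this question through coarsenings. Their identifiability proof groups variables by the experiments that change their marginals, and then finds edges by conditional independence tests. Both features of the drug example obstruct this argument. Compensation hides descendants, and marginal responses do not distinguish two targets of the same experiment.

Other work treats these difficulties separately. Unknown multi-target interventions are understood under faithfulness (Squires et al., 2020; Jaber et al., 2020) and in linear models (Varıcı et al., 2021; Gamella et al., 2022). Shiragur et al. (2024) learn a partition graph in polynomial time, assuming faithfulness. Mazaheri et al. (2026) allow cancelling paths, but use chosen hard interventions that reach every variable. Appendix A gives further comparisons and credits.

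We allow unknown soft interventions on arbitrary sets of variables, with an observational distribution that need not be faithful at any level. Our contributions are as follows.

(i) For single-target experiments, greedy deletion finds exactly the ancestral relations forced by the data. This needs no faithfulness or soundness assumption (Theorem 3).

(ii) For general experiments, under Assumption 6, the only obstruction to identifying the interventional coarsening is a covered edge between two targets that are always intervened on together. When such an edge exists, we determine the generic ambiguity exactly (Theorem 7).

(iii) When no such edge exists, we find the finest identifiable coarsening and learn it with polynomially many queries (Theorems 7 and 10).

Section 2 contains the identifiability results and Section 3 the algorithm. Section 4 gives examples, and Section 5 discusses limitations. Appendix B proves the results of the main text.

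## 2 Coarsening under Unknown Interventions

Let $G$ be a DAG on a set $V$ of $d$ nodes. We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, ancestors and descendants, counting each node among its own ancestors and descendants. The *family* of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. These operators act on sets by taking unions. A *prefix* of an ordering is an initial segment.

For a partition $\Pi$ of $V$, the quotient $G/\Pi$ has an edge $\pi\to\pi'$ between distinct parts when $G$ has an edge from $\pi$ to $\pi'$. It is a *coarsening* if it is acyclic.

All densities are strictly positive with respect to a fixed product of $\sigma$-finite measures, and equalities hold almost everywhere. We write $f_A$ for the marginal of $f$ on $A$. The *scope* $\mathrm{sc}(r)$ of a function is the smallest set $S$ such that $r$ is a function of $x_S$; it exists by Fubini's theorem.

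Two nodes $u,w$, possibly equal, *interact* in a positive function $r$ if there is no factorization $r=ab$ with $u\notin\mathrm{sc}(a)$ and $w\notin\mathrm{sc}(b)$. Thus $u$ interacts with itself exactly when $u\in\mathrm{sc}(r)$. In a ratio of Gaussian densities, distinct nodes interact exactly when the corresponding precision entries differ.

### 2.1 General Models

**Definition 1.** A *model* $M$ consists of a DAG $G$, nonempty target sets $\mathcal I=(I_1,\dots,I_e)$, and positive conditional densities $p^i_v(x_v\mid x_{\mathrm{pa}(v)})$ for $0\le i\le e$. For $i\ge1$ we require $p_v^i\ne p_v^0$ exactly when $v\in I_i$. The model *generates* the distributions $f^i=\prod_v p^i_v$, where $f^0$ is observational.

The model is *minimal* if every parent of every node $v$ lies in the scope of some $p^i_v$. Deleting the edges that violate this, which we call *pruning*, does not change the distributions.

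Put
$$T=\bigcup_i I_i,\qquad \Lambda(v)=\{i:v\in I_i\},\qquad \mathrm{ian}(v)=\mathrm{an}(v)\cap T,\qquad r^i_A=f^i_A/f^0_A .$$
Experiment $i$ is *simple* if $|I_i|=1$ and *compound* otherwise. Let $T_c$ be the union of the compound target sets.

An *atom* is a pair $j=(i,t)$ with $t\in I_i$. For such a pair, write
$$t_j=t,\qquad \rho_j=p^i_t/p^0_t,\qquad R_j=\mathrm{sc}(\rho_j),\qquad g^j=\rho_jf^0 .$$
The distribution $g^j$ results from making only this one change, so $g^j=f^i$ when $i$ is simple. Both mechanisms integrate to one and they differ, so
$$t_j\in R_j\subseteq \mathrm{fa}(t_j). \tag{1}$$

An *atomic explanation* of $M$ is a model that generates $f^0$ and the $g^j$, with one simple experiment per atom. The graph $G$ carries one. If $M$ has only simple experiments, its atomic explanations are all the single-target models that fit the data.

**Definition 2.** A set $S\subseteq V$ is *stable* if every atom $j$ satisfies $R_j\subseteq S$ or $g^j_S=f^0_S$. For a node $v$, let
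$$B(v)=\{v\}\cup\bigcup_{j:\ t_j\in\mathrm{an}(v)}R_j .$$
The model is *jointly sound at $v$* if, for each $u\in B(v)\setminus v$, some atom $j$ with $t_j\in\mathrm{an}(v)$ and $u\in R_j$ satisfies
$$g^j_{B(v)\setminus u}\ne f^0_{B(v)\setminus u}.$$

Joint soundness holds if every atom upstream of $v$ changes the marginal of $X_v$. It can also hold when none does (Example 12).

> **Algorithm 1: Peel$(v)$.** Start with $S=V$. While there is $u\in S\setminus v$ such that $S\setminus u$ is stable, delete one such $u$. Return $S$.

**Theorem 3 (Forced ancestors).** *Let $M$ be any model.*

1. *Stable sets are closed under intersection. An ordering of $V$ is a topological order of some atomic explanation if and only if all its prefixes are stable.*
2. *Every run of* Peel$(v)$ *returns $\mathrm{cl}(v):=\bigcap_{G'}\mathrm{an}_{G'}(v)$, where $G'$ ranges over the graphs of atomic explanations.*
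3. *The following are equivalent:*
   - *$M$ is jointly sound at $v$;*
   - *$\mathrm{cl}(v)=B(v)$;*
   - *whenever $t_j\in\mathrm{an}_G(v)$, the target of $j$ is an ancestor of $v$ in every atomic explanation.*

So Peel never reports a false ancestor. Moreover, joint soundness is necessary and sufficient for the atoms to certify all the true intervened ancestors.

### 2.2 Interventional Coarsenings

The *interventional coarsening* $G^{\mathcal I}$ of MMM merges nodes with equal sets $\mathrm{ian}(v)$. Their theorem asserts its identifiability under three conditions:

- the distributions factorize over $G^{\mathcal I}$ with untargeted parts unchanged (*coarse Markov*);
- there are no further independences among parts (*coarse faithfulness*);
- $f^i_v\ne f^0_v$ for all $v\in\mathrm{de}(I_i)$ (*interventional soundness*).

Their proof recovers the *signature* $\{i:I_i\cap\mathrm{an}(v)\neq\emptyset\}$ of each node. Signatures give the intended partition when all experiments are simple. Otherwise the assertion can fail.

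**Example 4.** Let $f^0=N(0,\Sigma)$ and $f^1=N(0,2\Sigma)$, where $\Sigma$ is $2\times2$ with unit variances and correlation $1/2$. With $I_1=\{1,2\}$, both $1\to2$ and $2\to1$ generate these distributions and satisfy all three conditions. Each graph is its own interventional coarsening.

The next definition isolates the cause.

**Definition 5.** An edge $u\to w$ is *covered* if $\mathrm{pa}(w)=\mathrm{fa}(u)$. It is a *twin edge* if also $\Lambda(u)=\Lambda(w)\ne\emptyset$. Let $[G]$ be the set of DAGs reachable from $G$ by successively reversing twin edges.

Join two targets when they form a twin edge in some member of $[G]$, and call the resulting connected components of $T$ *blocks*. We define two further quotients.

- $\bar G^{\mathcal I}$ merges two nodes when their ancestor sets meet the same blocks.
- $G^\star$ has one singleton part for each target. Its other parts are the connected components of the induced graphs $G[\pi\setminus T]$, where $\pi$ ranges over the parts of $G^{\mathcal I}$.

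Both are coarsenings (Lemma 18). From fine to coarse, we have $G^\star$, $G^{\mathcal I}$, $\bar G^{\mathcal I}$, and the quotient by signatures.

**Assumption 6.** We call a model *admissible* if it has the following properties.

1. *Minimality.*
2. *Joint soundness* at every node.
3. *Nondegeneracy:* for every $t\in T_c$, every $i\in\Lambda(t)$ and every set $A\ni t$, any two nodes of $\mathrm{fa}(t)\cap A$, possibly equal, interact in $r^i_A$.

The third property is vacuous when all experiments are simple. A feature of an admissible model is *identifiable* if it is the same in every admissible model generating the same distributions. In particular, a coarsening $G/\Pi$ is identifiable if $G'/\Pi=G/\Pi$ for all such models.

Statements about almost all mechanisms refer to Lebesgue measure in either of two *parametric families*. In the first, each variable has finitely many states, at least two, and mechanisms are arbitrary positive tables. In the second, mechanisms are linear Gaussian with free intercepts, coefficients and variances.

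**Theorem 7 (Main theorem).**

(a) *In every admissible model, the target sets $\mathcal I$ and the coarsening $\bar G^{\mathcal I}$ are identifiable.*

(b) *In every admissible model without twin edges, $G^{\mathcal I}$ and $G^\star$ are identifiable. Moreover, a coarsening of $G$ is identifiable if and only if it splits no part of $G^\star$.*

(c) *Fix $G$, $\mathcal I$ and a parametric family. For almost all mechanisms, the pairs $(G'^{\mathcal I},G'^\star)$ of admissible models generating the same distributions are exactly the pairs obtained from members of $[G]$. In particular, if $G$ has a twin edge, then for almost all mechanisms $G^{\mathcal I}$ is not identifiable.*

Parts (a) and (b) are nonparametric.

### 2.3 The Strength of the Assumptions

For single-target models, Assumption 6 is weaker than the conditions of MMM.

**Proposition 8.** *Suppose a model has only simple experiments and satisfies coarse faithfulness and interventional soundness. Then its pruned version is admissible, has no twin edge, and has the same interventional coarsening.*

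Examples 12 and 13 show that the weakening is strict. Appendix C treats distributions that factorize only at the coarse level.

For compound experiments, some additional condition is unavoidable, even without twin edges (Example 15). In both parametric families, the condition we add places no restriction on the observational distribution.

**Proposition 9.** *Fix $G$, $\mathcal I$ and a parametric family.*

1. *For **every** choice of observational mechanisms, nondegeneracy holds for almost all interventional mechanisms.*
2. *Almost all choices of observational and interventional mechanisms are admissible.*

## 3 Learning the Finest Coarsening

We use three kinds of query:

- whether two nodes interact in some $r^i_A$;
- whether a conditional independence holds in some $f^i$;
- whether $g^j_S=f^0_S$, for an atom $j$ already recovered.

The main task is to split compound experiments into atoms without searching over subsets.

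> **Algorithm 2: Unbundle.**
>
> 1. Compute $D_i=\mathrm{sc}(r^i_V)$ for each $i$. If $r^i_{D_i\setminus t}=1$ for some $t\in D_i$, output an atom with ratio $r^i_V$. Let $\mathcal C$ be the set of remaining experiments, and set $A=\bigcup_{i\in\mathcal C}D_i$.
> 2. If $A=\emptyset$, stop. Otherwise compute, for each $u\in A$,
> $$K(u)=\{w\in A: u,w\text{ interact in }r^i_A\text{ for some }i\in\mathcal C\},$$
> $$L(u)=\{i\in\mathcal C:u\in\mathrm{sc}(r^i_A)\}\cup\{i\notin\mathcal C:u\in D_i\subseteq K(u)\}.$$
> 3. Writing $K=K(u)$, *accept* $u$ if both of the following hold.
>    - (A1) $X_u\perp\!\!\!\perp X_{A\setminus K}\mid X_{K\setminus u}$ under $f^0$.
>    - (A2) For each $i\in L(u)$, and each $S$ equal to $K$ or to $K\setminus c$ with $c\ne u$, any two nodes of $S$, possibly equal, interact in $r^i_S$.
> 4. Choose an accepted $u$. For each $i\in L(u)\cap\mathcal C$, output an atom with ratio $r^i_{K(u)}/r^i_{K(u)\setminus u}$. Replace $A$ by $\bigcup_{i\in\mathcal C}\mathrm{sc}(r^i_{A\setminus u})$ and return to step 2.

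> **Algorithm 3: Learn.**
>
> 1. Run Unbundle, then compute $\mathrm{cl}(v)$ for every $v$ with Peel.
> 2. Let $t_j$ be the node $t\in R_j$ with $R_j\subseteq\mathrm{cl}(t)$. Set $\mathrm{ian}(v)=\{t_j:R_j\subseteq\mathrm{cl}(v)\}$.
> 3. Form *cells*: one for each target, and one for each class of non-targets with equal $\mathrm{ian}$. Sort them by $|\mathrm{ian}|$, with targets first among ties.
> 4. In each cell $\pi$, join two nodes if they are dependent under $f^0$ given the rest of $\pi$ and all earlier cells. Replace $\pi$ by the connected components.
> 5. Draw $\pi'\to\pi$ if some node of the earlier part $\pi'$ is dependent on $X_\pi$, under some $f^i$, given all other nodes preceding $\pi$.

**Theorem 10.** *For every admissible model without twin edges,* Learn *recovers $\mathcal I$, $G^{\mathcal I}$ and $G^\star$ with $O(ed^5)$ queries and polynomially many further operations.*

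No bound on degrees or on the sizes of the target sets is needed.

**Corollary 11.** *Suppose in addition that the model is linear Gaussian. Given $n$ independent samples from each $f^i$, there is an estimator using $O(ed^2n)+\mathrm{poly}(d,e)$ arithmetic operations that returns $\mathcal I$, $G^{\mathcal I}$ and $G^\star$ with probability tending to one as $n\to\infty$.*

## 4 Worked Examples

**Example 12 (No marginal response).** Let $X_1,X_2$ be independent fair bits, and let $X_3$ be $X_1\oplus X_2$ flipped with probability $1/10$. One experiment biases $X_1$ and another biases $X_2$.

Neither experiment changes the marginal of $X_3$, and $X_1\perp\!\!\!\perp X_3$ observationally. Interventional soundness and coarse faithfulness therefore both fail. However, the experiments change the laws of $(X_2,X_3)$ and $(X_1,X_3)$ respectively. The model is admissible, and $G^{\mathcal I}=(1\to3\leftarrow2)$ is identified.

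**Example 13 (Compensation).** With independent standard normal noises, let
$$X_1=\varepsilon_1,\qquad X_2=X_1+\varepsilon_2,\qquad X_3=X_2-X_1+\varepsilon_3 .$$
One experiment shifts $\varepsilon_1$ and another shifts $\varepsilon_2$. The marginal responses and the observational independences both suggest the wrong graph $1\to2\leftarrow3$.

The first experiment moves $X_2$ and the second moves $X_3$, so the model is jointly sound. Theorem 7 identifies $G^{\mathcal I}=(1\to\{2,3\})$, and also the strictly finer $G^\star=G$.

**Example 14 (One experiment, many parts).** Take the path $1\to2\to\dots\to d$ with the single target set $\{2,\dots,d\}$. Signatures give two parts. There is no twin edge, so for almost all mechanisms Learn recovers the whole path.

More generally, there are no twin edges when the sets $\Lambda(t)$ are distinct. The familiar binary design (cf. Eberhardt et al., 2005) achieves this with $\lceil\log_2(|T|+1)\rceil$ experiments.

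**Example 15 (Nondegeneracy cannot be dropped).** Let $f^0,f^1,f^2$ be Gaussian with the covariance $\Sigma$ of Example 4 and means $(0,0)$, $(1,\frac12)$ and $(\frac12,1)$. They are generated by $1\to2$ with targets $\{1\},\{1,2\}$, and also by $2\to1$ with targets $\{1,2\},\{2\}$. Both models are minimal and jointly sound, have no twin edge, and satisfy the conditions of MMM.

## 5 Discussion and Limitations

Under Assumption 6, twin edges are the only obstruction to identifying the interventional coarsening. In their absence, the identifiable coarsenings are exactly those at least as coarse as $G^\star$.

Several restrictions remain. Positivity excludes deterministic mechanisms and point interventions. Nondegeneracy excludes compound experiments that only shift Gaussian means at nodes with parents; Example 15 shows that such experiments can be truly ambiguous. The polynomial algorithm is proved only for models without twin edges. Our statistical guarantee is asymptotic, and we report no numerical experiments.

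# Supplementary Material

## A Additional Related Work

**Coarsenings.** Inferring order from marginal changes goes back to Tian and Pearl (2001). Li et al. (2025) identify the signature quotient of a faithful latent model from counterfactual pairs. Madaleno, Pereira and Markham (2026) extend coarsening to cyclic linear non-Gaussian models with observational data.

**Discovery over the original variables.** Covered edges are the standard source of ambiguity in faithful models (Chickering, 1995; Choo et al., 2022), and twin edges adapt that idea. The closest precedent for nondegeneracy is the assumption of Varıcı et al. (2021) on differences of marginal precision matrices. They recover targets and their non-intervened parents in linear models, with an exponential worst-case search. Montagna and Locatello (2026) identify the whole graph of an invertible model, under a faithfulness assumption, when all noise distributions change.

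**Techniques.** Recursive removal of nodes appears in Ghoshal et al. (2019), Mokhtarian et al. (2021) and, for channels with known inputs, Bai et al. (2021). The argument that Peel does not depend on the deletion order is the usual one for convex geometries (Edelman and Jamison, 1985). The null-set argument for Proposition 9 follows Meek (1995).

## B Proofs of the Main Results

We use two published facts.

- Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).
- Reversing a covered edge yields a DAG. If two Markov equivalent DAGs orient exactly $\delta$ edges differently, one can be turned into the other by $\delta$ successive reversals of covered edges (Chickering, 1995). These reversals therefore involve only the differently oriented edges.

### B.1 Forced Ancestors

**Proof of Theorem 3.**

*Part 1.* Let $S,S'$ be stable and fix $j$. If both contain $R_j$, so does $S\cap S'$. Otherwise $g^j$ and $f^0$ have the same marginal on one of them, hence on $S\cap S'$.

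Let $S$ be a prefix of a topological order of an atomic explanation. If $S$ contains the target of $j$ in that explanation, it contains $R_j$ by (1). If not, its marginal is unchanged. Thus $S$ is stable.

Conversely, suppose all prefixes of an ordering are stable, and let $t$ be the last node of $R_j$. On prefixes without $t$, the ratio $g^j_S/f^0_S$ equals $1$. On prefixes with $t$, it equals $\rho_j$. Hence $t$ is the only node whose conditional law given its predecessors changes. The complete DAG on this ordering carries an atomic explanation.

*Part 2.* Let $S$ be the output of a run. List $S$ according to a topological order of $G$, followed by the deleted nodes in reverse order of deletion. Each prefix of this list was either visited by the run or is the intersection of $S$ with a prefix for $G$. By part 1, the list is a topological order of an atomic explanation. Therefore $\mathrm{cl}(v)\subseteq S$.

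Now take any atomic explanation $G'$ and a topological order that lists $\mathrm{an}_{G'}(v)$ first. If $S\not\subseteq\mathrm{an}_{G'}(v)$, the last node $u$ of $S$ is not $v$. Then $S\setminus u$ is the intersection of $S$ with a prefix, so it is stable. This contradicts termination. Hence $S=\mathrm{cl}(v)$.

*Part 3.* Every set $S$ with $B(v)\subseteq S\subseteq\mathrm{an}_G(v)$ is stable. Indeed, it contains $R_j$ when $t_j\in\mathrm{an}_G(v)$, and it is unaffected by $j$ otherwise. A run of Peel can therefore reach $\mathrm{an}_G(v)$ through prefixes for $G$ and then continue to $B(v)$. In particular, $\mathrm{cl}(v)\subseteq B(v)$.

The run stops at $B(v)$ exactly when no set $B(v)\setminus u$ with $u\in B(v)\setminus v$ is stable. This is joint soundness at $v$.

Finally, by (1), the target of $j$ in an explanation $G'$ is an ancestor of $v$ exactly when $R_j\subseteq\mathrm{an}_{G'}(v)$. The third condition thus says $B(v)\subseteq\mathrm{cl}(v)$. ∎

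### B.2 Auxiliary Lemmas

**Lemma 16.** *Suppose $\mathrm{fa}(w)\subseteq A$ and $w$ is the last node of $A$ in some topological order. Then*
$$r^i_A=r^i_{A\setminus w}\cdot p^i_w/p^0_w .$$
*Consequently, if $w$ interacts with a node $y$ in $r^i_A$, then $w\in I_i$ and $y\in\mathrm{fa}(w)$.*

**Proof.** The local Markov property gives $f^i_A=f^i_{A\setminus w}\,p^i_w$ for every $i\ge 0$. In the displayed product, the first factor does not depend on $x_w$. The second depends only on $x_{\mathrm{fa}(w)}$ and equals $1$ if $w\notin I_i$. ∎

Call an ordered partition *forward* if every edge between distinct parts points from the earlier part to the later one.

**Lemma 17.** *Consider a minimal model and a forward partition. Let $\pi$ be a part and $P$ the union of the earlier parts.*

1. *A node $y\in P$ lies in $\mathrm{pa}(\pi)$ if and only if it lies in the scope of $f^i(x_\pi\mid x_P)$ for some $i\geq0$.*
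2. *Suppose $\pi\cap T=\emptyset$ and $\pi=C\sqcup C'$. No edge joins $C$ and $C'$ if and only if $X_C\perp\!\!\!\perp X_{C'}\mid X_P$ under $f^0$.*

**Proof.** We have $f^i(x_\pi\mid x_P)=\prod_{v\in\pi}p^i_v$. Each $p^i_v$ can be recovered from this product: integrate out the nodes of $\pi$ after $v$ in a topological order, then normalize over $x_v$.

Hence the product is free of $x_y$ exactly when all its factors are. Minimality now gives part 1.

If no edge joins $C$ and $C'$, the product splits into a function of $x_{C\cup P}$ and a function of $x_{C'\cup P}$. Conversely, given such a splitting, the recovery above shows that $p^0_v$ is free of $x_{C'}$ for $v\in C$, and symmetrically. Non-targets have no other mechanisms, so minimality gives part 2. ∎

**Lemma 18.** *The quotients $\bar G^{\mathcal I}$, $G^{\mathcal I}$ and $G^\star$ are acyclic. Two minimal models with the same distributions and the same map $\mathrm{ian}$ have the same $G^{\mathcal I}$ and the same $G^\star$.*

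**Proof.** Along an edge, both $\mathrm{ian}(v)$ and the set of blocks meeting $\mathrm{an}(v)$ can only grow. Sorting by the sizes of these sets makes the partitions of $G^{\mathcal I}$ and $\bar G^{\mathcal I}$ forward.

If $y$ is a parent of a target $t$, then $t\notin\mathrm{ian}(y)$, so $|\mathrm{ian}(y)|<|\mathrm{ian}(t)|$. Hence the cells in step 3 of Learn form a forward partition. It remains forward when each cell is replaced by its connected components in $G$, in any order. This proves acyclicity.

The ordered parts of $G^{\mathcal I}$ and the ordered cells can be computed from $\mathrm{ian}$ alone. Lemma 17(2) then determines the components of each cell from the distributions, and Lemma 17(1) determines the edges of both quotients. ∎

### B.3 Identifiability

We first describe the effect of reversing a twin edge $u\to w$. With $P=\mathrm{pa}(u)$, Bayes' rule gives
$$p^i_u(x_u\mid x_P)\,p^i_w(x_w\mid x_u,x_P)=q^i_w(x_w\mid x_P)\,q^i_u(x_u\mid x_w,x_P). \tag{2}$$
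If $i\notin\Lambda(u)=\Lambda(w)$, then $q^i_u=q^0_u$ and $q^i_w=q^0_w$. So the distributions factorize over every member of $[G]$, with mechanisms unchanged outside the given target sets.

Both ends of a twin edge lie in $T_c$. Twin edges and their successive reversals therefore depend only on the sets $\mathrm{pa}(t)$ and $\Lambda(t)$ for $t\in T_c$.

**Lemma 19.** *Let $M$ and $M'$ be admissible and generate the same distributions. Then $\mathcal I'=\mathcal I$. Moreover, some $G''\in[G]$ carries a model $M''$ with these distributions and targets such that:*

- *$G''$ and $G'$ have the same parent sets on $T_c$;*
- *$M''$ and $M'$ have the same atomic distributions $g^j$;*
- *$\mathrm{ian}_{G'}(v)\subseteq\mathrm{ian}_{G''}(v)$ for all $v$.*

**Proof.** Fix a topological order of $G'$, and let $A_w$ be its prefix ending at $w$.

*Step 1: compound targets.* Let $t\in T_c$ and $i\in\Lambda(t)$. By nondegeneracy of $M$, the node $t$ interacts with itself in $r^i_{A_t}$. Lemma 16 for $M'$ gives $t\in I'_i$.

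Every compound experiment of $M$ is therefore compound in $M'$, with $I_i\subseteq I'_i$. By symmetry, the models have the same compound experiments, the same set $T_c$, and the same sets $\Lambda(t)$ for $t\in T_c$.

*Step 2: adjacencies.* Let $H$ and $H'$ be the DAGs on $V$ formed by the edges of $G$ and $G'$ that point into $T_c$. Take an edge $p\to t$ of $H$, and let $w$ be its later endpoint in the order of $G'$. For every $i\in\Lambda(t)$, the nodes $p,t$ interact in $r^i_{A_w}$. Apply Lemma 16 to $M'$.

- If $w=t$, then $p\to t$ is in $H'$.
- If $w=p$, then $t\in\mathrm{pa}_{G'}(p)$ and $p\in I'_i$ for all $i\in\Lambda(t)$. One of these experiments is compound. Hence $p\in T_c$, the edge $t\to p$ is in $H'$, and $\Lambda(t)\subseteq\Lambda(p)$.

Exchanging the two models shows that $H$ and $H'$ have the same skeleton. It also shows that each differently oriented edge joins two nodes of $T_c$ with equal $\Lambda$.

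*Step 3: v-structures.* Let $p\to t\leftarrow q$ be a v-structure of $H$. Suppose $p$ is the last of these three nodes in the order of $G'$. Choose a compound $i\in\Lambda(t)$. Since $t,q\in A_p$, nondegeneracy says that $p,q$ interact in $r^i_{A_p}$. By Lemma 16, $q\to p$ is an edge of $H'$. This contradicts the equality of skeletons.

For the same reason, $q$ is not last. So $t$ is last, and the v-structure is present in $H'$. By symmetry, $H$ and $H'$ are Markov equivalent.

*Step 4: construction of $M''$.* Turn $H$ into $H'$ by covered reversals of the differently oriented edges. Nodes of $T_c$ have the same parents in $H$ as in $G$. By Step 2, the same sequence is thus a sequence of twin reversals starting from $G$. Let $G''$ be the result, with mechanisms given by (2).

In any factorization over a DAG, the mechanism of a node is its conditional density given its parents. So $M''$ has the mechanisms of $M'$ on $T_c$ and those of $M$ elsewhere. By Step 1, it is a model with targets $\mathcal I$.

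Its atoms from compound experiments agree with those of $M'$. For a simple experiment $i$, the atomic distribution is $f^i$ in both models. Thus $G''$ carries an atomic explanation of $M'$.

*Step 5: the remaining targets.* Write $t'_j$ and $t_j$ for the targets of corresponding atoms in $M'$ and $M''$. Theorem 3(3), applied to $M'$, gives
$$t'_j\in\mathrm{an}_{G'}(v)\ \Longrightarrow\ t_j\in\mathrm{an}_{G''}(v). \tag{3}$$
Taking $v=t'_j$ gives $t_j\in\mathrm{an}_{G''}(t'_j)$. Also $t'_j\in R_j\subseteq\mathrm{fa}_{G''}(t_j)$ by (1). Acyclicity forces $t'_j=t_j$. Hence $\mathcal I'=\mathcal I$, and (3) is the claimed inclusion. ∎

**Proof of Theorem 7.**

*(a)* Let $M'$ be admissible with the same distributions as $M$, and take $G''$ from Lemma 19. The target sets agree. The blocks of $G'$ and $G''$ agree because the parent sets on $T_c$ do. The blocks of $G''$ and $G$ agree because twin reversals can be undone by twin reversals, so $[G'']=[G]$.

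Let $\beta_G(v)$ be the set of blocks meeting $\mathrm{an}_G(v)$. We claim that reversing a twin edge $u\to w$ preserves $\beta$.

If $\mathrm{an}_G(v)$ misses $\{u,w\}$, it remains closed under taking parents. Otherwise it contains $u$, and $\mathrm{an}_G(v)\cup\{w\}$ is closed under taking parents in the new graph. Since $u$ and $w$ share a block, $\beta(v)$ cannot grow. Applying this to the inverse reversal proves the claim.

Lemma 19 now gives $\beta_{G'}(v)\subseteq\beta_{G''}(v)=\beta_G(v)$. Exchanging $M$ and $M'$ gives equality. The two models thus have the same partition, with a common forward order. Lemma 17(1) shows that the edges agree.

*(b)* Without twin edges, all blocks are singletons. The proof of (a) then identifies $\mathrm{ian}$, and Lemma 18 identifies $G^{\mathcal I}$ and $G^\star$. A coarsening that splits no part of $G^\star$ is a quotient of $G^\star$, so it is identifiable too.

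Conversely, let a coarsening $G/\Pi$ split a part $\kappa$ of $G^\star$. Then $\kappa$ consists of non-targets. Fix a topological order of $G/\Pi$, and list the nodes of $\kappa$ so that their $\Pi$-parts appear in the opposite order.

The product $\prod_{v\in\kappa}p^0_v$ is a conditional density of $x_\kappa$ given $x_{\mathrm{pa}(\kappa)\setminus\kappa}$. Factor it by the chain rule along the list, use the factors as new mechanisms on $\kappa$, and prune. The resulting graph $G'$ is acyclic because $G^\star$ is.

The resulting model $M'$ is minimal. It has the same distributions, targets, target parents and target mechanisms as $M$. So it has the same atoms and is nondegenerate.

Since $\mathrm{ian}_G$ is constant on $\kappa$, every edge $y\to z$ of $G'$ satisfies $\mathrm{ian}_G(y)\subseteq\mathrm{ian}_G(z)$. Following paths from targets gives $\mathrm{ian}_{G'}(v)\subseteq\mathrm{ian}_G(v)$. Theorem 3(3) for $M$ gives the reverse inclusion. The sets $B(v)$ are therefore unchanged, so $M'$ is jointly sound and hence admissible.

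By the first paragraph, $G'^\star=G^\star$, so $\kappa$ is connected in $G'$. Some edge of $G'$ within $\kappa$ thus joins different parts of $\Pi$. It points against the chosen order of $G/\Pi$. Hence $G'/\Pi\ne G/\Pi$.

*(c)* In either parametric family, (2) defines a diffeomorphism between the parameter spaces of the two graphs, so it preserves null sets. Apply Proposition 9(2), proved below, to the finitely many members of $[G]$. For almost all mechanisms, every member then carries an admissible model generating the given distributions. This gives one inclusion.

For the other, let $M'$ be any admissible model with these distributions. The model $M''$ from Lemma 19 is now admissible and has the same atoms as $M'$. Theorem 3(3), applied in both directions, gives $\mathrm{ian}_{G'}=\mathrm{ian}_{G''}$. By Lemma 18, $(G'^{\mathcal I},G'^\star)=(G''^{\mathcal I},G''^\star)$.

Finally, distinct targets lie in distinct parts of an interventional coarsening. If reversing a twin edge preserved $G^{\mathcal I}$, that coarsening would contain edges in both directions between two parts. This is impossible. ∎

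### B.4 The Assumptions

**Proof of Proposition 8.** An experiment can change only the marginals of descendants of its target, and this remains true in the pruned graph. By interventional soundness, pruning therefore preserves $\mathrm{de}(t)$ for each target $t$. It thus preserves the partition.

Suppose pruning removed a coarse edge $\pi\to\pi'$. Then $X_{\pi'}$ would be independent of $X_\pi$ given its other predecessors in a topological order of $G^{\mathcal I}$. This contradicts coarse faithfulness, so $G^{\mathcal I}$ is preserved.

For $u\in B(v)\setminus v$, choose $j$ with $t_j\in\mathrm{an}(v)$ and $u\in R_j$. This atom changes the law of $X_v$, and hence that of $X_{B(v)\setminus u}$. Joint soundness follows. Since $T_c=\emptyset$, nondegeneracy is vacuous and there are no twin edges. ∎

**Proof of Proposition 9.** In both families, absence of an interaction is expressed by the vanishing of finitely many rational functions of the parameters. For tables, these are differences or cross-product differences of the entries of $r^i_A$. For Gaussians, they are coefficients of the quadratic $\log r^i_A$. Equality of marginals is also expressed by rational equations.

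A nonzero rational function vanishes on a null set. So it suffices to exhibit, for each requirement separately, one parameter value that satisfies it.

*Part 1.* Fix $i$, $t$ and $A\ni t$, and put $F=\mathrm{fa}(t)\cap A$. Fix all mechanisms except $p^i_t$. If $p^i_t=q$ depends only on $x_F$, it factors out of the integral defining $f^i_A$. Thus $r^i_A=qk$, where $k>0$ does not depend on the choice of $q$.

It suffices to find $q_1,q_2$ such that any two nodes of $F$ interact in $q_1/q_2$. Each pair must then interact in $q_1k$ or in $q_2k$.

In the Gaussian family, take mean $\sum_{p\in F\setminus t}x_p$ and variances $1$ and $2$. Then
$$\log(q_1/q_2)=\text{const}-\tfrac14\Big(x_t-\sum_{p\in F\setminus t}x_p\Big)^2 .$$
In the finite family, let $q_2$ be uniform. Let $q_1$ be nonuniform at one configuration $z$ of $F\setminus t$ and uniform at the others. Then
$$\log(q_1/q_2)=\varphi(x_t)\prod_{p\in F\setminus t}\mathbf 1[x_p=z_p]$$
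with $\varphi$ nonconstant. Both expressions depend on every coordinate in $F$ and have a nonzero mixed difference in every pair of distinct coordinates.

*Part 2.* Minimality and the inequalities $p^i_t\ne p^0_t$ hold outside proper algebraic subsets. Nondegeneracy follows from part 1 and Fubini's theorem.

For joint soundness, it suffices that $g^j_v\ne f^0_v$ whenever $v\in\mathrm{de}(t_j)$. To exhibit such parameters, choose a directed path from $t_j$ to $v$. Let $t_j$ ignore its parents, and let each later node on the path depend only on its predecessor.

For Gaussians, use unit coefficients and let the atom shift the mean of $t_j$. For tables, mark one state of each variable. Let each later node take its marked state with probability $2/3$ if its predecessor does, and $1/3$ otherwise. Let the atom change the probability of the marked state of $t_j$. In both cases the change propagates to $v$. ∎

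### B.5 The Algorithm

**Proof of Theorem 10.** Fix a topological order of $G$.

*Simple experiments.* If $I_i=\{t\}$, then $t\in D_i\subseteq\mathrm{fa}(t)$, so $r^i_{D_i\setminus t}=1$. If $i$ is compound, nondegeneracy gives $I_i\subseteq D_i$. Every set $D_i\setminus t$ then contains a node of $I_i$, so $r^i_{D_i\setminus t}\ne1$ by nondegeneracy. Thus $\mathcal C$ is the set of compound experiments.

*Invariant.* We show that whenever step 2 of Unbundle begins, the set $U\subseteq T_c$ of unprocessed targets satisfies
$$A=\mathrm{fa}(U),\qquad r^i_A=\prod_{t\in I_i\cap U}\rho_{(i,t)}\quad\text{for all }i\in\mathcal C. \tag{4}$$
Initially this holds with $U=T_c$, because nondegeneracy gives $D_i=\mathrm{fa}(I_i)$ for $i\in\mathcal C$.

Assume (4), and put $U_u=\{t\in U:u\in\mathrm{fa}(t)\}$. Then
$$K(u)=\mathrm{fa}(U_u),\qquad \Lambda(t)\subseteq L(u)\quad\text{for all }t\in U_u. \tag{5}$$
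In the first statement, $\subseteq$ follows from the product in (4), and $\supseteq$ follows from nondegeneracy. The second statement follows directly from nondegeneracy for compound experiments. For a simple $i\in\Lambda(t)$, nondegeneracy gives $u\in D_i=\mathrm{fa}(t)\subseteq K(u)$.

*Some node is accepted.* The last node $t$ of $A$ lies in $U$ and has $U_t=\{t\}$. So $K(t)=\mathrm{fa}(t)$, and (A1) is the local Markov property.

Every compound experiment in $L(t)$ targets $t$, by (4). For a simple $i\in L(t)$, the target is the last node of $D_i$, which is again $t$. Nondegeneracy now gives (A2).

*Every accepted node $u$ is last in $K=K(u)$.* Suppose instead that the last node of $K$ is $c\ne u$. By (5), $c\in U_u$ and $\mathrm{fa}(c)\subseteq K$. Apply (A2) with $S=K$, and then Lemma 16. Together with (5), this gives
$$\mathrm{fa}(c)=K,\qquad \Lambda(c)=L(u).$$
Put $K'=K\setminus c=\mathrm{pa}(c)$. This set contains $u$. Let $p$ be its last node.

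**Case 1: $p\in U_u$.** Then $\mathrm{fa}(p)\subseteq K'$. The same argument with $S=K'$ gives $\mathrm{fa}(p)=K'$ and $\Lambda(p)=L(u)$. So $p\to c$ is a twin edge, contrary to hypothesis.

**Case 2: $p\notin U_u$.** Every $t\in U_u\setminus c$ lies in $K'$ and strictly precedes $p$. Hence $\mathrm{fa}(t)\subseteq K'\setminus p$.

Choose a compound $i\in\Lambda(c)$, and consider the factors in (4) whose targets precede $c$. Let $a$ be the product of those with $t\in U_u$, and let $h$ be the product of the others. Then $a$ is a function of $x_{K'\setminus p}$. The function $h$ depends only on nodes of $A\setminus u$ that precede $c$.

By (4), $f^i_A$ is also the marginal obtained by changing only the mechanisms in $I_i\cap U$. Changes at $c$ or later do not affect $K'$. Writing $\mathbb E$ for expectation under $f^0$, we get
$$r^i_{K'}=a\,\mathbb E[h\mid X_{K'}].$$
Given $X_{K'}=X_{\mathrm{pa}(c)}$, the variable $X_c$ is independent of its other predecessors. Using this and then (A1),
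$$\mathbb E[h\mid X_{K'}]=\mathbb E[h\mid X_K]=\mathbb E[h\mid X_{K\setminus u}].$$
So $r^i_{K'}$ is a product of a factor free of $x_p$ and a factor free of $x_u$. The nodes $p$ and $u$, which may coincide, do not interact in it. This contradicts (A2).

*The update.* Since $u$ is last in $K(u)$, (5) gives $U_u=\{u\}$ and $K(u)=\mathrm{fa}(u)$. By (4) and (5), $L(u)\cap\mathcal C=\Lambda(u)\cap\mathcal C$. By Lemma 16, step 4 outputs exactly the ratios $\rho_{(i,u)}$ for these experiments. Their scope is $K(u)$, since $u$ interacts with each node of $K(u)$ in $r^i_{K(u)}$.

No other factor of (4) depends on $x_u$. By (A1),
$$\mathbb E[\rho_{(i,u)}\mid X_{A\setminus u}]=\mathbb E[\rho_{(i,u)}\mid X_{\mathrm{pa}(u)}]=1 .$$
Therefore
$$r^i_{A\setminus u}=\mathbb E[r^i_A\mid X_{A\setminus u}]=\prod_{t\in I_i\cap (U\setminus u)}\rho_{(i,t)}\quad\text{for all }i\in\mathcal C .$$
By nondegeneracy, the scopes of these products have union $\mathrm{fa}(U\setminus u)$. So (4) holds for $U\setminus u$. Unbundle thus recovers all atoms in at most $d$ rounds.

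*The remaining steps.* By Theorem 3 and (1), $R_j\subseteq\mathrm{cl}(v)$ exactly when $t_j\in\mathrm{an}(v)$. Among the nodes $v\in R_j\subseteq\mathrm{fa}(t_j)$, only $t_j$ has this property. Step 2 of Learn therefore recovers the targets and $\mathrm{ian}$.

Positive densities have the intersection property. So the two sides of a split of a cell are independent given the earlier cells exactly when step 4 joins no pair across the split. Lemma 17 and the proof of Lemma 18 now show that steps 3–5 return $G^\star$. Merging its parts according to $\mathrm{ian}$ gives $G^{\mathcal I}$.

*Query count.* A round of Unbundle examines at most $d$ candidates. For each, it examines at most $e$ experiments, $d$ sets $S$ and $d^2$ pairs. All rounds together use $O(ed^5)$ queries.

There are at most $ed$ atoms, and each of the $d$ runs of Peel tests at most $d^2$ sets. This uses $O(ed^4)$ queries. The other steps use $O(ed^2)$. ∎

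**Proof of Corollary 11.** Compute the sample means and covariances in $O(ed^2n)$ operations. Each query asks whether a vector of rational functions of the population moments vanishes. These functions are smooth at the true moments and can be evaluated in polynomial time by matrix inversion. This includes queries about $g^j$, whose natural parameters are sums and differences of those of marginals of $f^i$ and $f^0$.

Declare a vector to be zero when its plug-in estimate has norm at most $n^{-1/4}$. The estimation error is $O_P(n^{-1/2})$, so each fixed query is answered correctly with probability tending to one.

Fix a tie-breaking rule, and halt if a step cannot be carried out. The population run makes finitely many queries. Hence the sample run coincides with it with probability tending to one. ∎

## C An Additional Result for Coarse Markov Distributions

MMM require a factorization only over $G^{\mathcal I}$. At that level of generality, a target need not be distinguishable within its part. For simple experiments, faithfulness can nevertheless be removed and soundness weakened.

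Let $I_i=\{t_i\}$ and $R_i=\mathrm{sc}(f^i/f^0)$. Define stable sets using the $f^i$ in place of the $g^j$. They are closed under intersection as before, so each node $v$ lies in a smallest stable set $s(v)$.

**Proposition 20.** *Suppose all experiments are simple, the densities are positive, $f^i\neq f^0$ for $i\ge1$, and the coarse Markov condition holds. Assume also that:*

1. *the factorization over $G^{\mathcal I}$ is minimal;*
2. *$R_i\subseteq s(v)$ whenever $t_i\in\mathrm{an}(v)$.*

*Then the distributions determine $G^{\mathcal I}$. Condition 1 follows from coarse faithfulness, and condition 2 follows from interventional soundness.*

**Proof.** Let $S$ be the union of the parts that are ancestors, in $G^{\mathcal I}$, of the part containing $v$. Since $\mathrm{ian}$ grows along coarse edges, $t_i\in S$ exactly when $t_i\in\mathrm{an}(v)$.

If $t_i\in S$, the coarse factorization gives $R_i\subseteq S$. Otherwise it gives $f^i_S=f^0_S$, and then $R_i\not\subseteq S$ because $f^i\ne f^0$. Hence $S$ is stable and contains $s(v)$. With condition 2, we obtain
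$$t_i\in\mathrm{an}(v)\iff R_i\subseteq s(v).$$
This determines the partition and a forward order. Lemma 17(1), applied with the parts as nodes, determines the edges.

Finally, an unused coarse edge would give an independence forbidden by coarse faithfulness. If $f^i_v\ne f^0_v$, then $f^i_{s(v)}\ne f^0_{s(v)}$, so stability forces $R_i\subseteq s(v)$. ∎
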